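# THE EXACT DIMENSION-FREE LIMIT SUPERIOR OF THE INEXACT SUBGRADIENT METHOD FOR CONTINUOUS QUASI-CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Hu, Yang and Sim analyzed a subgradient method with noise level $R$ and error level $\epsilon$ for a quasi-convex function on a set of diameter $d$. With diminishing stepsizes and a Hölder condition of order $p$ and modulus $\mu$ at the optimal set, they bounded the limit inferior of the objective gap by $\mu(Rd)^p+\epsilon$. We determine how much of this guarantee holds for the whole sequence. For continuous objectives, $R<1$ and $\epsilon>0$, the supremum of the limit superior, over problems of all dimensions, is exactly the root $H$ of an explicit scalar equation. Without noise the equation is $\sum_{j\ge0}(H-j\epsilon)_+^{2/p}=\mu^{2/p}d^2$, so $H$ has order $\epsilon^{p/(p+2)}$ as $\epsilon\to0$. If $p\le1$ and the objective is Hölder continuous everywhere with modulus $\mu$, the sharp order of the error term is $\epsilon^{p/(p+1)}$. We also obtain the exact noise-free tolerance under weak sharp minima of order $p$. The examples use adversarial errors, and their dimension is about the ratio of the gap to $\epsilon$.

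**Keywords** quasi-convex optimization, inexact subgradient, limit superior, lower bound, worst-case analysis.

## 1 Introduction

Subgradients are often available only approximately, and the inexactness need not vanish as an algorithm proceeds. For convex problems, Kiwiel [8] studied persistent $\epsilon$-subgradient errors, and Nedić and Bertsekas [9] added deterministic noise. Solodov and Zavriev [11] and Bolte et al. [2] described the asymptotic behavior of the iterates under additive noise for classes of nonconvex Lipschitz functions.

We consider the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in X, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is quasi-convex and $X$ is closed and convex. The optimal value is $f_*$, and the optimal set $X^*$ is nonempty and compact. Kiwiel [7] analyzed the exact subgradient method for (1.1). Hu, Yang and Sim [6] allowed noise of size $R$ and errors of size $\epsilon$. For $X$ of diameter $d$, diminishing stepsizes and $f-f_*\le\mu\operatorname{dist}(\cdot,X^*)^p$, they proved that

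$$\liminf_{k\to\infty}f(x_k)-f_*\le\mu(Rd)^p+\epsilon. \tag{1.2}$$

Hu, Li and Yu [5] later supplied complexity bounds and convergence rates.

Estimate (1.2) concerns a subsequence. It serves a user who can evaluate $f$ and keep the best point. A user who receives only directions, or who must operate at the current iterate, needs a bound on

$$\Gamma:=\limsup_{k\to\infty}f(x_k)-f_*.$$

By [6, Theorem 3.5], the iterates approach the smallest neighborhood $X^*+B(0,\rho)$ that contains all feasible points within the tolerance (1.2). This gives $\Gamma\le\mu\rho^p$. However, $\rho$ can equal $d$ for every $\epsilon>0$, and then the bound is trivial. We know of no earlier dimension-free bound on $\Gamma$ that vanishes with $R$ and $\epsilon$ uniformly over the continuous functions of this class.

We find the best such bound for diminishing stepsizes. For continuous $f$, $R<1$ and $\epsilon>0$, Theorems 3.1 and 3.2 give the exact supremum of $\Gamma$ over all dimensions. Theorems 4.1 and 4.2 give its order when $f$ is Hölder continuous everywhere. For $p=1$, $R=0$ and $\epsilon\to0$, the results compare as follows.

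| Quantity | Hypothesis on $f$ | Worst case over all dimensions |
|---|---|---|
| limit inferior [6] | $f-f_*\le\mu\operatorname{dist}(\cdot,X^*)$ | at most $\epsilon$ |
| limit superior | the same, and continuous | $(1+o(1))(3\mu^2d^2\epsilon)^{1/3}$ |
| limit superior | $\mu$-Lipschitz | of order $(\mu d\epsilon)^{1/2}$ |

Thus the limit inferior in (1.2) cannot be replaced by a limit superior, even at the cost of a constant or a factor logarithmic in $1/\epsilon$. The noise term, in contrast, keeps its order. Our examples have growing dimension, and we make no sharpness claim for fixed $n$.

For convex functions, the last iterate of the standard method loses only a logarithmic factor; see Shamir and Zhang [10], Harvey et al. [4], Zamani and Glineur [12] and, for fixed dimension, Beretta et al. [1]. We borrow three ideas from this work: earlier iterates as reference points [10], their convex combinations with a minimizer [12], and examples that activate one coordinate at a time [4]. Sequences that keep approaching their earlier points also arise in Conroy et al. [3], who bound their length linearly in the dimension. We do not use that bound.

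The difficulty here is that an $\epsilon$-quasi-subgradient says nothing about points whose value is within $\epsilon$ of the current one. Moreover, under the hypothesis of [6], $f$ may be arbitrarily steep away from $X^*$, so a long ascent can occur inside an arbitrarily small ball. We therefore measure progress by the distance from a cone generated by a lower sublevel set. This distance drops by a definite amount whenever the objective gains $\epsilon$, however short the movement.

Section 2 states the method and three lemmas. Section 3 proves the exact formula. Sections 4 and 5 treat Hölder continuous objectives and weak sharp minima, respectively.

## 2 Preliminaries

### 2.1 Notation and assumptions

We write $t_+=\max\{t,0\}$, $B(x,\delta)$ for a closed Euclidean ball, $P_X$ for the projection onto $X$, and $S_{f,\alpha}=\{y\in\mathbb R^n:f(y)<\alpha\}$. The $\epsilon$-quasi-subdifferential of [6] is

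$$\bar\partial^*_\epsilon f(x)=\{g:\langle g,y-x\rangle\le0\ \text{ for all }y\in S_{f,f(x)-\epsilon}\}.$$

It grows with $\epsilon$. By separation, it contains a unit vector even when $\epsilon=0$ [6, Lemma 2.1]. The approximate quasi-subgradient method of [6] starts at $x_0\in X$ and iterates

$$x_{k+1}=P_X(x_k-v_k\tilde g_k),\qquad \tilde g_k=g_k+r_k,\qquad g_k\in\bar\partial^*_{\epsilon_k}f(x_k),\quad\|g_k\|=1. \tag{2.1}$$

A *run* is any sequence satisfying (2.1). The stepsizes $v_k>0$ are *diminishing* if $v_k\to0$ and $\sum v_k=\infty$.

Let $\mu,p,d,\epsilon>0$ and $0\le R<1$.

**Assumption 1.** *$f$ is continuous, and $f(x)-f_*\le\mu\operatorname{dist}(x,X^*)^p$ for all $x\in\mathbb R^n$.*

**Assumption 2.** *$\|r_k\|\le R$ for all $k$, and $\limsup_k\epsilon_k\le\epsilon$.*

**Assumption 3.** *$\limsup_k\operatorname{dist}(x_k,X^*)\le d$.*

Assumption 3 holds whenever $X$ has diameter at most $d$, and it implies that the run is bounded.

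In all proofs we normalize $f_*=0$ and $\mu=1$, replacing $f$ by $(f-f_*)/\mu$ and $\epsilon$ by $\epsilon/\mu$. Our upper bounds are continuous in $\epsilon$ and $d$. In proving them, we may therefore enlarge these numbers slightly, discard finitely many iterates, and assume that $\epsilon_k\le\epsilon$ and $\operatorname{dist}(x_k,X^*)\le d$ for all $k$.

### 2.2 The basic inequality

The next two lemmas are forms of [6, Lemmas 3.1–3.2 and Theorems 3.1–3.2].

**Lemma 2.1.** *Let $\|r_k\|\le R$, $y\in X$, $\rho\ge0$ and $B(y,\rho)\subset S_{f,f(x_k)-\epsilon_k}$. Then $\langle g_k,x_k-y\rangle\ge\rho$ and*

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2v_k\big(\rho-R\|x_k-y\|-2v_k\big). \tag{2.2}$$

*Proof.* Test the definition of $g_k$ at $y+\rho g_k$. Then expand $\|x_k-v_k\tilde g_k-y\|^2$, and use $\|\tilde g_k\|\le2$ and the nonexpansiveness of $P_X$. ∎

**Lemma 2.2.** *Let Assumptions 1–3 hold, $\sum v_k=\infty$ and $\limsup v_k\le\bar v$. Then*

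$$\liminf_k f(x_k)\le f_*+\mu(Rd+2\bar v)^p+\epsilon.$$

*This also holds for $\epsilon=0$, and Assumption 3 is unnecessary if $R=0$.*

*Proof.* Otherwise there is $\rho>Rd+2\bar v$ with $f(x_k)-\epsilon_k>\rho^p$ for all large $k$. By (2.2) with $y=P_{X^*}(x_k)$, the quantity $\operatorname{dist}(x_k,X^*)^2$ then decreases by at least a fixed positive multiple of $v_k$ at every late step. This is impossible. ∎

Our upper bounds use the last time that a run lies below a given level. Suppose that Assumptions 1–3 hold and the stepsizes are diminishing. Let $K\to\infty$ along a subsequence with $f(x_K)\to\Gamma$. For $(Rd)^p+\epsilon<t<\Gamma$, put

$$k(t)=\max\{k<K:f(x_k)\le t\}.$$

By Lemma 2.2, $k(t)$ is defined for large $K$ and tends to infinity with $K$. It is nondecreasing in $t$, and

$$f(x_{k(t)})\le t<f(x_k)\qquad\text{for }k(t)<k\le K. \tag{2.3}$$

### 2.3 Following a prescribed curve

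The following lemma turns a curve into a run that follows it closely infinitely often.

**Lemma 2.3.** *Let Assumption 1 hold, with $f\ge f_*$ on $\mathbb R^n$. Let $T\ge0$ and*

$$\gamma(s)=\gamma(0)-\int_0^s(g+r),\qquad 0\le s\le T,$$

*where $g,r$ are piecewise continuous, $\|g\|=1$ and $\|r\|\le R$. Suppose that $f(\gamma(0))\le f_*+\epsilon$. Suppose also that, for some $\delta>0$, all balls $B(\gamma(s),\delta)$ lie in $X$ and*

$$g(s)\in\bar\partial^*_\epsilon f(x)\qquad\text{for all }x\in B(\gamma(s),\delta),\ 0\le s<T.$$

*Then there is $\bar v>0$ with the following property. For every $x_0\in X$ and all stepsizes with $\sum v_k=\infty$ and $\limsup v_k<\bar v$, some run satisfying Assumption 2 visits $B(\gamma(T),\delta)$ infinitely often.*

*Proof.* Choose $\bar v\le\delta/4$ so small that $(2\bar v)^p<\epsilon$ and every left Riemann sum of $g+r$ over any $[0,s]$, with mesh at most $\bar v$, is within $\delta/4$ of the integral. Take exact, noise-free steps until all remaining stepsizes are below $\bar v$. Then repeat three phases.

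(a) Take one or more exact, noise-free steps until $f(x_k)\le\epsilon$. This phase ends by Lemma 2.2.

(b) On the convex set $\{x\in X:f(x)\le\epsilon\}$, every vector is an $\epsilon$-quasi-subgradient. Step straight toward $\gamma(0)$, without noise, until $\|x_k-\gamma(0)\|\le v_k$. This phase ends because $\sum v_k=\infty$.

(c) Let $s_k$ be the sum of the stepsizes used so far in this phase. While $s_k<T$, take $g_k=g(s_k)$ and $r_k=r(s_k)$. By induction $\|x_k-\gamma(s_k)\|\le\delta/2$, so this choice is allowed and the projection is inactive. The last such $x_k$ is within $\delta/2+2\bar v\le\delta$ of $\gamma(T)$.

If $T=0$, phase (b) already gives the visit. ∎

## 3 The exact tolerance under the Hölder condition

We first define the quantity that turns out to be the infimal diameter on which a run can climb to height $h$.

**Definition 3.1.** *For $b,\rho\ge0$, let*

$$\Psi(b,\rho)=\left(b^2+\frac{(\rho-Rb)_+^2}{1-R^2}\right)^{1/2}.$$

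*For $h\ge0$, let*

$$\rho_j=\Big(\frac{(h-j\epsilon)_+}{\mu}\Big)^{1/p},\qquad D_0=\rho_0,\qquad D_j=\Psi(D_{j-1},\rho_j)\quad(j\ge1). \tag{3.1}$$

*The sequence $D_j$ is eventually constant, and $D(h)$ denotes its final value.*

**Lemma 3.1.** *The following statements hold.*

(i) *$\Psi$ is nondecreasing in $\rho$, and strictly increasing in $b$ on $b\ge\rho$.*

(ii) *If $RA<\rho\le A$ and $\phi=\arccos(\rho/A)+\arcsin R$, then $\phi<\pi/2$ and $\Psi(A\sin\phi,\rho)=A$.*

(iii) *$D(h)$ is continuous in $(h,\epsilon,R)$ and strictly increasing in $h$. The equation*

$$D(H)=d \tag{3.2}$$

*has a unique root $H>0$, which depends continuously on $(\epsilon,d)$.*

*Proof.* (i) The dependence on $\rho$ is clear. The derivative of $\Psi^2$ in $b$ is $2(b-R\rho)/(1-R^2)$ where $\rho>Rb$, and $2b$ elsewhere.

(ii) Put $\beta=\arcsin R$. Since $\rho/A>\sin\beta$, we have $\phi<\pi/2$. Expanding $\rho=A\cos(\phi-\beta)$ gives $\rho-RA\sin\phi=A\cos\phi\cos\beta$, and the identity follows.

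(iii) Locally, (3.1) is a finite composition of continuous maps. Since $D_{j-1}\ge\rho_0\ge\rho_j$, monotonicity follows from (i) by induction. Finally, $D(0)=0$ and $D(h)\ge\rho_0\to\infty$ as $h\to\infty$. ∎

### 3.1 Upper bound

**Theorem 3.1.** *Let Assumptions 1–3 hold and the stepsizes be diminishing. Then, in every dimension, $\Gamma\le H$, where $H$ is the root of (3.2).*

*Proof.* We may assume $\Gamma>0$. Fix $0<h<\Gamma$. It suffices to prove $D(h)\le d$.

*Step 1: limit points.* Put $t_j=h-j\epsilon$, and let $N$ be the number of indices $j\ge1$ with $\rho_j>Rd$. For $1\le j\le N$ we have $(Rd)^p+\epsilon<t_{j-1}<\Gamma$, so we may set $k_j=k(t_{j-1})$. Also set $k_0=K$.

After passing to a subsequence of the indices $K$, we have $x_{k_j}\to y_j\in X$ for $0\le j\le N$. Since $f$ is continuous and the steps tend to zero, (2.3) gives

$$f(y_0)=\Gamma,\qquad f(y_j)=t_{j-1}\quad(1\le j\le N).$$

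In particular, the $y_j$ are distinct, and $k_N<\dots<k_0$ for large $K$.

*Step 2: the potential.* Let $x^*=P_{X^*}(y_N)$, and for $0\le j\le N$ define

$$A_j=\inf\big\{\|(y_j-x^*)+\lambda(y_j-y)\|:\ \lambda\ge0,\ y\in X,\ f(y)\le t_j\big\}. \tag{3.3}$$

Taking $\lambda=0$ gives $A_N\le d$.

We have $f\le t_j$ on $B(x^*,\rho_j)$, while $f(y_j)>t_j$. A unit vector $g\in\bar\partial^*_0f(y_j)$ therefore satisfies $\langle g,y_j-x^*\rangle\ge\rho_j$, and $\langle g,y_j-y\rangle\ge0$ for every $y$ in (3.3). Hence

$$A_j\ge\rho_j. \tag{3.4}$$

*Step 3: the cost of one level.* We claim that if $1\le j\le N$ and $A_j\le d$, then

$$A_{j-1}\le A_j\sin\big(\arccos(\rho_j/A_j)+\arcsin R\big). \tag{3.5}$$

Take $A>A_j$ with $RA<\rho_j$, and put $\phi=\arccos(\rho_j/A)+\arcsin R<\pi/2$. Choose $\lambda,y$ in (3.3) so that the map

$$u(x)=(x-x^*)+\lambda(x-y)=(1+\lambda)(x-\bar y),\qquad \bar y=\frac{x^*+\lambda y}{1+\lambda}\in X,$$

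satisfies $\|u(y_j)\|<A$.

For $k_j<k<k_{j-1}$, (2.3) gives $f(x_k)-\epsilon_k>t_j$. By Lemma 2.1, $\langle g_k,u(x_k)\rangle\ge\rho_j$, and so $\|u(x_k)\|\ge\rho_j$. The angle between $g_k$ and $\tilde g_k$ is at most $\arcsin R$. Thus, whenever $\|u(x_k)\|\le A$, the angle between $\tilde g_k$ and $u(x_k)$ is at most $\phi$.

Put $\ell_k=(1+\lambda)v_k\|\tilde g_k\|$. For such $k$, nonexpansiveness gives $\|u(x_{k+1})-u(x_k)\|\le\ell_k$ and

$$\|u(x_{k+1})\|^2\le\|u(x_k)\|^2-2\ell_k\|u(x_k)\|\cos\phi+\ell_k^2.$$

Using $\sqrt{a^2+b}\le a+b/(2a)$, we obtain

$$\|u(x_{k+1})\|\le\|u(x_k)\|-\ell_k\Big(\cos\phi-\frac{\ell_k}{2\rho_j}\Big). \tag{3.6}$$

For large $K$, we have $\|u(x_{k_j+1})\|<A$ and the $\ell_k$ are uniformly small. By induction, (3.6) then holds for all $k_j<k<k_{j-1}$. Sum these inequalities and let $K\to\infty$. With $w=u(y_j)$, $w'=u(y_{j-1})$ and $L=\|w-w'\|>0$, the result is

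$$\|w'\|\le\|w\|-L\cos\phi. \tag{3.7}$$

Let $e=(w-w')/L$, a positive multiple of $y_j-y_{j-1}$. For $s\ge L$,

$$w-se=(y_{j-1}-x^*)+\lambda(y_{j-1}-y)+\lambda'(y_{j-1}-y_j)\quad\text{for some }\lambda'\ge0.$$

The segment $[y,y_j]$ lies in $X$, and $f\le t_{j-1}$ on it by quasi-convexity. Hence $A_{j-1}\le\|w-se\|$ for every $s\ge L$. There are two cases.

*Case 1.* If $L\ge\|w\|\cos\phi$, take $s=L$. Then (3.7) gives $A_{j-1}\le\|w\|\sin^2\phi$.

*Case 2.* If $L<\|w\|\cos\phi$, take $s=\|w\|\cos\phi$. By (3.7),

$$L\langle w,e\rangle\ge\|w\|(\|w\|-\|w'\|)\ge L\|w\|\cos\phi,$$

so $\|w-se\|^2\le\|w\|^2\sin^2\phi$.

In both cases $A_{j-1}\le A\sin\phi$. Letting $A\downarrow A_j$ proves (3.5).

*Step 4: conclusion.* By downward induction, (3.5) holds for $j=N,\dots,1$. Since $A_{j-1}\ge\rho_{j-1}\ge\rho_j$, Lemma 3.1(i)–(ii) yields $\Psi(A_{j-1},\rho_j)\le A_j$. By (3.4), $D_0\le A_0$, and upward induction gives $D_N\le A_N\le d$.

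For $j>N$ we have $\rho_j\le Rd$, so $D_{j-1}\le d$ implies $D_j\le\Psi(d,\rho_j)=d$. Thus $D(h)\le d$. ∎

### 3.2 Lower bound

The next theorem shows that $H$ cannot be lowered, whichever diminishing stepsizes are chosen.

**Theorem 3.2.** *Let $0<h<H$, $n=\lceil h/\epsilon\rceil$ and $\eta=\min\{\mu,\epsilon/d^p\}$. There exist a compact convex set $X\subset\mathbb R^n$ of diameter at most $d$, containing $0$, and a continuous quasi-convex function $f$ such that:*

(i) *$\eta\|x\|^p\le f(x)\le\mu\|x\|^p$ on $\mathbb R^n$. In particular, $X^*=\{0\}$ and Assumption 1 holds.*

(ii) *For every $x_0\in X$, and for every diminishing stepsize sequence or sufficiently small constant stepsize, some run satisfying Assumption 2 has $f(x_k)\ge f_*+h$ infinitely often.*

*Statement (ii) remains true if $X$ is replaced by $\mathbb R^n$.*

*Proof.* Let $N=n-1$ and $t_j=h-j\epsilon$, so that $0<t_N\le\epsilon$. Let $e_0,\dots,e_N$ be the standard basis.

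*Step 1: the directions.* We have $D(h)<d$. If $R=0$, put $R'=0$. Otherwise choose $R'\in(0,R)$ so close to $R$ that $D(h)<d$ remains true with $R'$ in place of $R$. In this proof, $D_j$ is computed with $R'$. Put $c=\sqrt{1-R'^2}$ and

$$b_0=\rho_0,\qquad b_j=\frac{(\rho_j-R'D_{j-1})_+}{c},\qquad u_j=\sum_{i\le j}b_ie_i.$$

Then $\|u_j\|=D_j$. Choose $\theta>1$ such that $z=\theta u_N$ satisfies $\|z\|<d$. For $\nu\ge0$ and $1\le j\le N$, define

$$q_j=ce_j-\nu e_{j-1},\qquad G_0=e_0,\qquad G_j=q_j+R'\frac{u_{j-1}}{D_{j-1}}.$$

At $\nu=0$, every $G_j$ is a unit vector. Moreover, $\langle G_0,u_N\rangle=\rho_0$, and $\langle G_j,u_N\rangle=cb_j+R'D_{j-1}\ge\rho_j>0$ for $j\ge1$. We can therefore fix $\nu>0$ so small that

$$\langle G_j,z\rangle\ge\rho_j\|G_j\|,\qquad R'\le R\|G_j\|\qquad(0\le j\le N). \tag{3.8}$$

The vector $G_j$ lies in the span of $e_0,\dots,e_j$ and has a positive $e_j$-component. Hence the $G_j$ form a basis, and

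$$\langle G_{j-1},q_j\rangle<0,\qquad\langle G_i,q_j\rangle=0\quad(i\le j-2). \tag{3.9}$$

*Step 2: the curve.* Use the affine coordinates $\xi_j(x)=\langle G_j,x-z\rangle$. Choose $\kappa\ge1$ with $|\langle G_j,q_j\rangle|\le\kappa|\langle G_{j-1},q_j\rangle|$ for $1\le j\le N$. For $a>0$, put $a_j=(4\kappa)^ja$.

Start at the point with $\xi_N=a_N$ and $\xi_i=-a_i$ for $i<N$. For $j=N,\dots,1$ in turn, move in direction $-q_j$ until $\xi_{j-1}$ has risen from $-a_{j-1}$ to $a_{j-1}$. Call this piece segment $j$. By (3.9), along segment $j$,

$$\xi_j\ge a_j-2\kappa a_{j-1}\ge a/2,\qquad\xi_i=-a_i\quad(i\le j-2). \tag{3.10}$$

The curve ends at a point with $\xi_0=a$.

Let $\zeta=\min\{\|z\|,d-\|z\|\}$, and let $X$ be the convex hull of $\{0\}\cup B(z,\zeta)$. Its diameter is at most $d$. The displacement of the curve from $z$ is proportional to $a$. We fix $a$ so small that the curve lies in the interior of $B(z,\zeta)$.

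*Step 3: the function.* Define

$$f(x)=\max\Big\{\eta\|x\|^p,\ \max_{0\le j\le N}t_j\min\{1,\,4\xi_j(x)_+/a\}\Big\}.$$

Each term is continuous and quasi-convex, so $f$ is too. If $\xi_j(x)>0$, then (3.8) gives $\|x\|>\rho_j$, that is, $t_j<\|x\|^p$. This proves (i). Note also that $\eta\|x\|^p\le\epsilon$ on $X$.

*Step 4: admissibility.* Choose $\delta>0$ small. By (3.10), every $x$ within $\delta$ of segment $j$ lies in $X$ and satisfies $\xi_j(x)\ge a/4$ and $\xi_i(x)<0$ for $i\le j-2$. Hence $f(x)\le t_{j-1}=t_j+\epsilon$.

Every $y\in S_{f,f(x)-\epsilon}$ then has $f(y)<t_j$, which forces $\xi_j(y)<a/4\le\xi_j(x)$. Thus $G_j\in\bar\partial^*_\epsilon f(x)$. On segment $j$, take

$$g=G_j/\|G_j\|,\qquad r=(q_j-G_j)/\|G_j\|.$$

Then $g+r$ is a positive multiple of $q_j$, and $\|r\|\le R$ by (3.8).

At the start of the curve, $f\le\max\{\epsilon,t_N\}=\epsilon$. Within $\delta$ of its end, $\xi_0\ge a/4$ and so $f\ge h$. Lemma 2.3, applied with $X$ or with $\mathbb R^n$, proves (ii). ∎

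### 3.3 Explicit expressions

By Theorems 3.1 and 3.2, $H$ is the supremum of $\Gamma$ over all dimensions, all constraint sets of diameter at most $d$, and all objectives and runs satisfying Assumptions 1–2 with diminishing stepsizes. We now estimate it.

**Corollary 3.1.** *Let $M=(\mu d^p)^{2/(p+2)}\epsilon^{p/(p+2)}$.*

(i) *If $R=0$, then $H$ is the root of*

$$\sum_{j\ge0}(H-j\epsilon)_+^{2/p}=\mu^{2/p}d^2,$$

*and $H\le(1+2/p)^{p/(p+2)}M\le H+\epsilon$.*

(ii) *If $\epsilon\le\mu d^p$, then*

$$\max\{\mu(Rd)^p,M/2\}\le H\le\max\{2\mu(2Rd)^p,8M\}.$$

(iii) *If $p=1$, then $H\le\mu Rd+(3\mu^2d^2\epsilon)^{1/3}$.*

*Proof.* If $\varphi$ is nondecreasing and vanishes on $(-\infty,0]$, then

$$\int_0^H\varphi\le\epsilon\sum_{j\ge0}\varphi(H-j\epsilon)\le\int_0^{H+\epsilon}\varphi.$$

For $R=0$, (3.1) gives $D(H)^2=\sum_j\rho_j^2$, which proves (i).

For general $R$, we have $D_j\le d$ at $h=H$, so $d^2\ge\sum_j(\rho_j-Rd)_+^2$. Therefore

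$$\int_0^H(t^{1/p}-Rd)_+^2\,dt\le\epsilon d^2,$$

which proves (iii). If $H\ge2(2Rd)^p$, the integrand is at least $\frac14(H/2)^{2/p}$ on $[H/2,H]$. This gives the upper bound in (ii).

For $h=(Rd)^p$, all $\rho_j$ are at most $Rd$, so $D(h)\le d$ as in Step 4 of Theorem 3.1. Thus $H\ge(Rd)^p$.

Being a supremum over runs, $H$ is nondecreasing in $R$, so it remains to show $H\ge M/2$ for $R=0$. In that case $D(\epsilon)=\epsilon^{1/p}\le d$ gives $H\ge\epsilon$. Hence $d^2\le(2H/\epsilon)H^{2/p}$, as required. ∎

For instance, let $\mu=d=p=1$, $R=0$ and $\epsilon=10^{-6}$. The tolerance in (1.2) is $10^{-6}$, whereas $H\approx0.0144$.

Continuity in Theorem 3.1 cannot be weakened to the upper semi-continuity used in [6, Theorem 3.5].

**Example 3.1.** *Let $X=[0,d]$. Put $f(x)=\min\{\mu x_+^p,\epsilon\}$ for $x<d$, and $f(x)=\mu d^p$ for $x\ge d$. This function is nondecreasing and upper semi-continuous, and it satisfies the inequality in Assumption 1. Every direction is allowed at every $x<d$. A noise-free run can therefore reach $d$ infinitely often, and $\Gamma=\mu d^p$ for every $\epsilon>0$.*

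## 4 The tolerance for a Hölder continuous $f$

The function in Theorem 3.2 is very steep near $z$. Excluding this improves the exponent of $\epsilon$, but does not restore linear dependence.

**Assumption 4.** *$0<p\le1$ and $|f(x)-f(y)|\le\mu\|x-y\|^p$ for all $x,y\in\mathbb R^n$.*

This implies Assumption 1. Put $Q=(\mu d^p)^{1/(p+1)}\epsilon^{p/(p+1)}$.

**Theorem 4.1.** *Let Assumptions 2–4 hold and the stepsizes be diminishing. Then, in every dimension,*

$$\Gamma\le\frac{144}{p}\big(\mu(Rd)^p+Q\big).$$

*Proof.* For $a>0$, put $\Delta(a)=(8a\epsilon)^{p/(p+1)}+(8Ra)^p$. Note that $\Delta(a)\ge\min\{a^p,\epsilon\}$.

Call a level $t\in((Rd)^p+\epsilon,\Gamma)$ *$a$-confined* if, for all large $K$, there is $y\in X$ with $f(y)\le t$ and $\|x_k-y\|\le a$ for $k(t)<k\le K$. Assumption 4 then gives $\Gamma\le t+a^p$.

We claim that if $t$ is $a$-confined and $\Gamma>t+4\Delta(a)$, then $t+4\Delta(a)$ is $a/2$-confined. Write $\Delta=\Delta(a)$ and $\rho=\Delta^{1/p}$. The hypotheses give $a^p>4\Delta$, so

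$$\Delta\ge\epsilon,\qquad\rho\ge8Ra,\qquad\rho\Delta\ge8a\epsilon.$$

Let $m=\lceil\Delta/\epsilon\rceil$ and $\tau_i=t+\epsilon+\Delta+i\epsilon$ for $0\le i\le m$. Then $\tau_m\le t+4\Delta$.

For $k(\tau_0)<k<K$, Assumption 4 and (2.3) give $B(y,\rho)\subset S_{f,f(x_k)-\epsilon_k}$. When $K$ is large, (2.2) shows that each such step lowers $\|x_k-y\|^2$ by at least $\rho v_k$. Hence

$$\sum_{k(\tau_0)<k<K}v_k\le a^2/\rho. \tag{4.1}$$

Consequently, for some $i<m$,

$$\sum_{k(\tau_i)<k\le k(\tau_{i+1})}v_k\le\frac{a^2}{\rho m}\le\frac a8.$$

Let $y'=x_{k(\tau_i)}$. For $k(\tau_i)<k\le k(\tau_{i+1})+1$, we have $\|x_k-y'\|\le a/4+o(1)$ as $K\to\infty$.

For $k(\tau_{i+1})<k<K$, we have $f(x_k)>f(y')+\epsilon$, so (2.2) applies to $y'$ with radius $0$. While $\|x_k-y'\|\le a/2$, its square grows by at most $Rav_k+4v_k^2$ per step. By (4.1), the total growth is at most $a^2/8+o(1)$. Since $1/16+1/8<1/4$, the distance never exceeds $a/2$ when $K$ is large. As $f(y')\le t+4\Delta$, the claim follows.

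If $\epsilon>d^p$, then $\Gamma\le d^p\le Q$ and we are done. Otherwise let $t=\epsilon+\Delta(d)\le2\Delta(d)$. We may assume $t<\Gamma$. Then $t$ is $d$-confined: with $y=P_{X^*}(x_{k(t)+1})$ and radius $\Delta(d)^{1/p}$, (2.2) shows that $\|x_k-y\|$ does not increase on $k(t)<k\le K$ for large $K$.

Apply the claim with $a=d,d/2,d/4,\dots$. Its hypothesis on $\Gamma$ must fail once $a^p<\epsilon$, if not earlier. Therefore

$$\Gamma\le2\Delta(d)+4\sum_{i\ge0}\Delta(2^{-i}d)\le\Big(2+\frac4{1-2^{-p/2}}\Big)\Delta(d)\le\frac{18}{p}\Delta(d).$$

Finally, $\Delta(d)\le8((Rd)^p+Q)$. ∎

Both terms of this bound are necessary.

**Theorem 4.2.** *Let $0<p\le1$ and $\epsilon\le\mu(d/30)^p$, and fix any diminishing stepsize sequence.*

(i) *In some dimension, there are a quasi-convex $f$ satisfying Assumption 4, a ball $X$ of diameter $d$, and a noise-free run satisfying Assumption 2 with $\Gamma\ge Q/11$. Moreover, $X^*=\{0\}$ and $f(x)-f_*\ge\epsilon\|x\|^p/d^p$ on $\mathbb R^n$, and $X$ may be replaced by $\mathbb R^n$.*

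(ii) *If $R>0$, there are a quasi-convex $f$ on $\mathbb R^2$ satisfying Assumption 4, a segment $X$ of length $d$, and a run satisfying Assumption 2 with $\Gamma=\mu(Rd)^p$.*

*Proof.* (i) Let

$$n=\Big\lfloor\big((d/30)^p/\epsilon\big)^{1/(p+1)}\Big\rfloor\ge1,\qquad\rho=(n\epsilon)^{1/p}.$$

Then $\rho\le d/(30n)$ and $n\epsilon\ge Q/(2\sqrt{30})\ge Q/11$. With the standard basis $e_1,\dots,e_n$, take $X=B(0,d/2)$ and

$$f(x)=\max\Big\{\frac{\epsilon\|x\|^p}{d^p},\ \max_{1\le j\le n}\min\{|\langle e_j,x\rangle|^p,\ j\epsilon\}\Big\}.$$

Each term is quasi-convex and Hölder continuous with modulus at most $1$, so the same holds for $f$.

The curve starts at $0.49\,d\,e_1$, where $f\le\epsilon$. For $j=1,\dots,n-1$, its $j$th arc is the spiral

$$\theta\mapsto0.49\,d\,\exp\Big(-\frac{(j-1)\pi/2+\theta}{n}\Big)(\cos\theta\,e_j+\sin\theta\,e_{j+1}),\qquad0\le\theta\le\frac\pi2.$$

Parametrize the whole curve $\gamma$ by arc length, and put $g=-\gamma'$. Since $0.49\exp(-\pi/2)>0.1$, we have $\|\gamma\|\ge d/10$. Hence

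$$\langle g,\gamma\rangle=\frac{\|\gamma\|}{\sqrt{n^2+1}}\ge\frac d{15n}\ge2\rho.$$

Let $\delta=\min\{\epsilon^{1/p},\rho/2,d/100\}$. If $\gamma(s)$ lies on arc $j$ and $\|x-\gamma(s)\|\le\delta$, then $x\in X$ and $f(x)\le(j+1)\epsilon$. Every $y\in S_{f,f(x)-\epsilon}$ therefore satisfies $|\langle e_j,y\rangle|<\rho$ and $|\langle e_{j+1},y\rangle|<\rho$. As $g(s)$ lies in the span of $e_j$ and $e_{j+1}$,

$$\langle g(s),y\rangle\le\sqrt2\rho\le2\rho-\delta\le\langle g(s),x\rangle.$$

Thus $g(s)\in\bar\partial^*_\epsilon f(x)$. Within $\delta$ of the end of the curve, the last coordinate exceeds $\rho$, so $f\ge n\epsilon$. Lemma 2.3 proves (i).

(ii) We adapt [6, Example 3.1]. Let $g=(R,\sqrt{1-R^2})$, $f(x)=\langle g,x\rangle_+^p$ and $X=[0,d]\times\{0\}$. With $x_0=(d,0)$, $g_k=g$ and $r_k=(-R,0)$, the run is constant and $f(x_k)=(Rd)^p$. ∎

## 5 The tolerance for $f$ with weak sharp minima

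We now allow $X$ to be unbounded, and use a special case of the conditions of [6, Section 4].

**Assumption 5.** *For some $0<\eta\le\mu$, we have $f(x)-f_*\ge\eta\operatorname{dist}(x,X^*)^p$ on $X$, and $R<(\eta/\mu)^{1/p}$.*

The next lemma is the corresponding case of [6, Theorem 4.5(ii)]. We include its short proof.

**Lemma 5.1.** *Let Assumptions 1, 2 and 5 hold and the stepsizes be diminishing. Then Assumption 3 holds with $d=(\epsilon/(\eta-\mu R^p))^{1/p}$.*

*Proof.* Let $d_k=\operatorname{dist}(x_k,X^*)$ and $a>d$. Choose $R_1>R$ with $R_1^p<\eta-\epsilon/a^p$. If $k$ is large and $d_k\ge a$, then $f(x_k)-\epsilon_k>(R_1d_k)^p$. By (2.2),

$$d_{k+1}^2\le d_k^2-v_k(R_1-R)a.$$

Hence $d_k<a$ infinitely often, and $d_k$ eventually decreases whenever it is at least $a$. Since $d_{k+1}\le d_k+2v_k$ always, $\limsup d_k\le a$. ∎

Theorems 3.1 and 4.1 therefore apply with this value of $d$. Without noise, they remain sharp.

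**Theorem 5.1.** *Let $R=0$ and the stepsizes be diminishing.*

(i) *Over all dimensions, problems and runs satisfying Assumptions 1, 2 and 5, the supremum of $\Gamma$ is $\omega\epsilon$, where $\omega$ is the root of*

$$\sum_{j\ge0}(\omega-j)_+^{2/p}=(\mu/\eta)^{2/p}.$$

(ii) *If Assumption 4 is also imposed and $\mu/\eta\ge30^p$, the supremum lies between $\frac1{11}(\mu/\eta)^{1/(p+1)}\epsilon$ and $\frac{144}p(\mu/\eta)^{1/(p+1)}\epsilon$.*

*Proof.* Put $d=(\epsilon/\eta)^{1/p}$. The upper bounds follow from Lemma 5.1, Theorems 3.1 and 4.1, and Corollary 3.1(i). The functions in Theorems 3.2 and 4.2(i) satisfy Assumption 5 with $\epsilon/d^p=\eta$, so they give the lower bounds. ∎

For $p=1$ and $R=0$, the limit inferior of the gap is at most $\epsilon$, whatever the condition number $\mu/\eta$. As $\mu/\eta\to\infty$, the worst limit superior over all dimensions is asymptotic to $3^{1/3}(\mu/\eta)^{2/3}\epsilon$ under Assumption 1. For $\mu$-Lipschitz objectives it has order $(\mu/\eta)^{1/2}\epsilon$.
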